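# Sums and Averages of D-Gap Functions for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary point of the D-gap function $g_{\alpha\beta}$ solves the underlying variational inequality whenever the Jacobian is positive definite there. This paper asks whether that property survives when D-gap functions with different parameters are added with positive weights. We prove that it survives for all parameters and weights if and only if the closed convex feasible set is a box in suitable orthonormal coordinates. For Peng's parameters $(\alpha,\beta)=(1/b,b)$ we find an exact threshold: all positive combinations and averages with $1<b_0\le b\le b_1$ keep the property on all closed convex sets if and only if $b_1\le 2b_0+1$. As an application, we obtain merit functions that have this property and, for semialgebraic sets, are twice continuously differentiable in the pair $(x,F(x))$ outside a set of codimension at least two.

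**Key words:** Variational inequality problem, D-gap function, implicit Lagrangian, stationary point, cyclic monotonicity

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. A point $x^*\in S$ solves the variational inequality $\mathrm{VI}(S,F)$ if
$$F(x^*)^T(y-x^*)\ge0\quad\text{for all }y\in S.$$
From the regularized gap function [4]
$$f_\gamma(x):=\max_{y\in S}\Big\{F(x)^T(x-y)-\frac\gamma2\|x-y\|^2\Big\},$$
one forms the *D-gap function* $g_{\alpha\beta}:=f_\alpha-f_\beta$, where $0<\alpha<\beta$. The choice $(\alpha,\beta)=(1/b,b)$ is due to Peng [11] and extends the implicit Lagrangian of Mangasarian and Solodov [10]. General parameters were treated by Yamashita, Taji and Fukushima [14].

The function $g_{\alpha\beta}$ is nonnegative and continuously differentiable, and its zeros are the solutions of $\mathrm{VI}(S,F)$. Descent methods rely on one further fact: a stationary point at which $\nabla F$ is positive definite is a solution [14]. Kanzow and Fukushima [7] proved that a P-matrix suffices when $S$ is a box. Later work includes pointwise criteria for a stationary point to be a solution [2, Section 10.3], rules for updating the parameters [13], and error bounds and Kurdyka–Łojasiewicz inequalities for nonsmooth, nonmonotone mappings [8, 9]. These results concern one parameter pair at a time.

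We ask whether several pairs can be used at once. Let $\mu$ be a nonzero finite positive Borel measure with compact support in $\{(\alpha,\beta)\mid0<\alpha<\beta\}$, and consider the *mixture*
$$g_\mu(x):=\int g_{\alpha\beta}(x)\,d\mu(\alpha,\beta).\tag{1.1}$$
Finite sums with positive weights are included.

The analysis in [7] gives a reason to look at (1.1). For a box, the Hessian of $g_{\alpha\beta}$ jumps where $x_i-F_i(x)/\alpha$ or $x_i-F_i(x)/\beta$ crosses a bound, which is why [7] needs generalized Hessians. These surfaces move with the parameters, so averaging should remove the jumps. Error bounds and bounded level sets pass to mixtures immediately. The difficulty is that a sum can be stationary where none of its terms is.

We call a mixture *reliable on $S$* if, for every continuously differentiable $F$, each stationary point of $g_\mu$ at which $\nabla F$ is positive definite solves $\mathrm{VI}(S,F)$. We call a set $\mathcal A$ of parameter pairs *compatible* if every mixture supported in $\mathcal A$ is reliable on every nonempty closed convex set, in every dimension. Our main results are the following.

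1. All mixtures are reliable on $S$ if and only if $S$ is a box in suitable orthonormal coordinates.
2. For $1<b_0\le b_1$, the set $\{(1/b,b)\mid b_0\le b\le b_1\}$ is compatible if and only if $b_1\le2b_0+1$.
3. If the closure of $\mathcal A$ contains a point $(\rho,\rho)$ with $\rho>0$, then $\mathcal A$ is compatible if and only if all its members satisfy $\alpha\beta=\rho^2$ and $\beta/\alpha\le9$.

The positive half of the first result adapts the componentwise argument of [7]. The positive half of the second contains the stationary point theorem for a single D-gap function, after a rescaling of $F$. It rests on an inequality between the projections of four collinear points, which we believe to be new.

Section 2 reduces reliability to the sign of an inner product. Section 3 deals with boxes, Section 4 with general convex sets, and Section 5 with the sharpness of the parameter conditions. Section 6 describes the smoothness gained by averaging, and Section 7 lists what remains open.

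As in [7], $\nabla F(x)$ is the transposed Jacobian, and a box is a set $\prod_i[l_i,u_i]$ with possibly infinite bounds $l_i\le u_i$. Positive definite matrices need not be symmetric. The Euclidean projection onto $S$ is written $\mathrm{Proj}_S$.

## 2. Mathematical Background

It is convenient to treat $v=F(x)$ as an independent variable. Thus we write $g_{\alpha\beta}(x)=\varphi_{\alpha\beta}(x,F(x))$ and $g_\mu(x)=\varphi_\mu(x,F(x))$. For $(x,v)\in\mathbb R^{2n}$ and $\gamma>0$, put
$$y_\gamma:=\mathrm{Proj}_S(x-v/\gamma),\qquad r_\gamma:=x-y_\gamma,\qquad w_\gamma:=\gamma r_\gamma-v.$$
The projection theorem gives $w_\gamma^T(y_\gamma-y)\ge0$ for all $y\in S$. When $v=F(x)$, the point $x$ is a solution exactly when $r_\gamma=0$ [7, Proposition 2.1].

By the gradient formula in [4], the partial gradients of $\varphi_{\alpha\beta}$ with respect to $x$ and $v$ are
$$p_{\alpha\beta}=w_\beta-w_\alpha=\beta r_\beta-\alpha r_\alpha,\qquad q_{\alpha\beta}=y_\beta-y_\alpha=r_\alpha-r_\beta.\tag{2.1}$$
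In particular,
$$p_{\alpha\beta}+\alpha q_{\alpha\beta}=(\beta-\alpha)r_\beta,\qquad p_{\alpha\beta}+\beta q_{\alpha\beta}=(\beta-\alpha)r_\alpha.\tag{2.2}$$
Let $p_\mu$ and $q_\mu$ be the integrals of (2.1) with respect to $\mu$. They are the partial gradients of $\varphi_\mu$, they are Lipschitz continuous in $(x,v)$, and
$$\nabla g_\mu(x)=p_\mu+\nabla F(x)q_\mu\qquad\text{with }v=F(x).\tag{2.3}$$

We use the cyclic monotonicity of the normal cone mapping [12, Section 24] in the following form.

**Lemma 2.1** *Let $0<\gamma_0<\dots<\gamma_k$, and set $p_i:=p_{\gamma_{i-1}\gamma_i}$ and $q_i:=q_{\gamma_{i-1}\gamma_i}$. Then*
$$\sum_{1\le j\le i\le k}p_i^Tq_j\ge0.$$
*In particular, $p_{\alpha\beta}^Tq_{\alpha\beta}\ge0$.*

**Proof.** The sum equals
$$\sum_{j=1}^k(w_{\gamma_k}-w_{\gamma_{j-1}})^T(y_{\gamma_j}-y_{\gamma_{j-1}})=w_{\gamma_k}^T(y_{\gamma_k}-y_{\gamma_0})+\sum_{j=1}^kw_{\gamma_{j-1}}^T(y_{\gamma_{j-1}}-y_{\gamma_j}),$$
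and every term on the right is nonnegative. □

Lemma 2.1 and (2.2) give the known inequalities $\|r_\beta\|\le\|r_\alpha\|\le(\beta/\alpha)\|r_\beta\|$, see [5]. Moreover, by [14, Proposition 3.1],
$$\frac{\beta-\alpha}2\|r_\beta\|^2\le\varphi_{\alpha\beta}\le\frac{\beta-\alpha}2\|r_\alpha\|^2.$$
Hence every mixture lies between two positive multiples of $\|r_1\|^2$, and so between two positive multiples of any given D-gap function. The results on level sets and error bounds in [7, Theorems 4.1, 4.2 and 5.1] therefore hold for mixtures under unchanged hypotheses.

All our negative results go through the next lemma.

**Lemma 2.2** *Suppose that $p_\mu^Tq_\mu<0$ at some point $(\bar x,\bar v)$. Then:*

*(a) There is an affine $F$ with symmetric positive definite Jacobian for which $\bar x$ is a stationary point of $g_\mu$ but not a solution. Thus $g_\mu$ is not reliable on $S$.*

*(b) There is a strongly monotone, Lipschitz continuous $C^\infty$ mapping $F$ for which $\bar x$ is a strict local minimizer of $g_\mu$ but not a solution.*

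**Proof.** Write $p,q$ for the two vectors at $(\bar x,\bar v)$. The matrix
$$A:=I-\frac{qq^T}{q^Tq}-\frac{pp^T}{p^Tq}$$
is symmetric positive definite and satisfies $Aq=-p$. Take $F(x):=\bar v+A(x-\bar x)$. Then $\bar x$ is stationary by (2.3). It is not a solution, because $q\ne0$. This proves (a).

For (b), let $L$ be a Lipschitz constant of $\nabla\varphi_\mu$, and choose $\lambda$ with $2\lambda\|q\|^2>L(1+\|A\|^2)$. Let $\chi$ be a compactly supported $C^\infty$ function that equals $1$ near the origin, and put
$$F(\bar x+h):=\bar v+Ah+\lambda\|h\|^2\chi(h/\varepsilon)\,q.$$
The Jacobian of the last term is $O(\varepsilon)$ uniformly in $h$. So $F$ is strongly monotone and Lipschitz continuous for small $\varepsilon>0$. Since $p+Aq=0$, we have
$$g_\mu(\bar x+h)\ge g_\mu(\bar x)+\Big(\lambda\|q\|^2-\frac L2(1+\|A\|^2)\Big)\|h\|^2+o(\|h\|^2),$$
which proves (b). □

## 3. Stationary Points on Boxes

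We first extend [7, Theorem 3.1] to mixtures. The only additional observation is that the signs in its proof do not depend on the parameters.

**Theorem 3.1** *Let $S$ be a box and let $x$ be a stationary point of any mixture $g_\mu$. If $\nabla F(x)$ is a P-matrix, then $x$ solves $\mathrm{VI}(S,F)$.*

**Proof.** Fix an index $i$. Lemma 2.1, applied to the interval $[l_i,u_i]$, gives $(p_{\alpha\beta})_i(q_{\alpha\beta})_i\ge0$. By (2.2), the sign of $(r_\gamma)_i$ is therefore independent of $\gamma$, and each of $(p_{\alpha\beta})_i$ and $(q_{\alpha\beta})_i$ either has this sign or is zero. Integration gives $(p_\mu)_i(q_\mu)_i\ge0$.

If $q_\mu\neq0$, the P-matrix property yields an index with $(q_\mu)_i(\nabla F(x)q_\mu)_i>0$. This contradicts $p_\mu+\nabla F(x)q_\mu=0$. Thus $q_\mu=p_\mu=0$. No cancellation occurs in these integrals, so $p_{\alpha\beta}=q_{\alpha\beta}=0$ for some pair $(\alpha,\beta)$. By (2.2), $r_\alpha=0$. □

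To prove a converse, we need two classical facts about a closed convex set $S$ with nonempty interior. A boundary point $a$ is *smooth* if it has exactly one outer unit normal $\nu$. The corresponding supporting hyperplane and half-space are called *tangent*. First, $S$ is the intersection of its tangent half-spaces [12, Theorem 18.8]. Second, the directional derivative of $\mathrm{Proj}_S$ at a point of $S$ is the projection onto the tangent cone [15]. At a smooth point, and for $\nu^Tu>0$, this reads
$$\mathrm{Proj}_S(a+tu)=a+t\big(u-(\nu^Tu)\nu\big)+o(t)\qquad(t\downarrow0).\tag{3.1}$$

**Lemma 3.1** *Suppose that $S$ has nonempty interior and that*
$$(p_{\alpha\beta}+\lambda p_{\alpha'\beta'})^T(q_{\alpha\beta}+\lambda q_{\alpha'\beta'})\ge0\tag{3.2}$$
*for all $(x,v)$, all parameter pairs and all $\lambda>0$. Let $a$ be a smooth point with normal $\nu$, and let $u\in\mathbb R^n$. Then $h(t):=\nu^T\mathrm{Proj}_S(a+tu)$ is nonincreasing on $[0,\infty)$. It is constant if $\nu^Tu>0$.*

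**Proof.** Put $v:=-u$. Suppose that $x^k\to x$, and that weights $\lambda_k>0$ and pairs $(\alpha_k,\beta_k)$ satisfy
$$\lambda_kp_{\alpha_k\beta_k}(x^k,v)\to\bar p,\qquad\lambda_kq_{\alpha_k\beta_k}(x^k,v)\to0.$$
Apply (3.2) at $(x^k,v)$ with weight $\lambda\lambda_k$. Letting first $k\to\infty$ and then $\lambda\to\infty$, we obtain
$$\bar p^{\,T}q_{\alpha\beta}(x,v)\ge0\quad\text{for all }0<\alpha<\beta.\tag{3.3}$$
Note also that $\nu^Tq_{\alpha\beta}(a,v)=h(1/\beta)-h(1/\alpha)$.

First take $x^k=x=a+s\nu$ with $s>0$, together with $(\alpha_k,\beta_k)=(k,2k)$ and $\lambda_k=1/k$. Since $r_\gamma\to s\nu$ as $\gamma\to\infty$, we get $\bar p=s\nu$. Dividing (3.3) by $s$ and letting $s\downarrow0$ shows that $h$ is nonincreasing.

Now let $\nu^Tu>0$. Take $x^k=a-u/k$, $(\alpha_k,\beta_k)=(k/2,k)$ and $\lambda_k=1$. The two points being projected are $a+u/k$ and $a$. Hence $q_{\alpha_k\beta_k}\to0$, and (3.1) gives
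$$p_{\alpha_k\beta_k}=-\frac k2\big(a+u/k-\mathrm{Proj}_S(a+u/k)\big)\to-\frac12(\nu^Tu)\nu.$$
By (3.3), $h$ is also nondecreasing. □

**Theorem 3.2** *For a nonempty closed convex set $S$, the following statements are equivalent:*

*(a) $S$ is a box in suitable orthonormal coordinates.*

*(b) Every mixture is reliable on $S$.*

*(c) Every sum $g_{\alpha\beta}+\lambda g_{\alpha'\beta'}$ with $\lambda>0$ is reliable on $S$.*

**Proof.** Reliability is invariant under orthogonal changes of coordinates, and positive definite matrices are P-matrices. So (a) implies (b) by Theorem 3.1. Clearly (b) implies (c).

Assume (c). Then (3.2) holds by Lemma 2.2. Taking $x$ in the affine hull of $S$ and $v$ parallel to it, we may suppose that $S$ has nonempty interior.

*Step 1. The orthogonal projection $\pi_H$ onto any tangent hyperplane $H$ maps $S$ into $S$.*

By Lemma 3.1, $\mathrm{Proj}_S$ maps the open half-space beyond $H$ into $H$. By continuity, it maps $H$ into $H$. Let $y\in S$, $z:=\pi_H(y)$ and $z^+:=\mathrm{Proj}_S(z)$. Since $z-z^+$ is parallel to $H$,
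$$0\ge(z-z^+)^T(y-z^+)=\|z-z^+\|^2.$$
Hence $z\in S$. It follows that the face $S\cap H=\pi_H(S)$ has dimension $n-1$, so its relative interior points are smooth.

*Step 2. Two nonparallel tangent hyperplanes are perpendicular.*

Let $H,H'$ be tangent at the smooth points $a,a'$, with normals $\nu,\nu'$. Suppose that $\theta:=\nu^T\nu'\in(-1,1)$. Write $d$ and $d'$ for the distances to $H$ and $H'$. Uniqueness of the normals gives $d(a')>0$ and $d'(a)>0$. By Step 1, $a'+d(a')\nu\in S$. Therefore $\theta\le0$.

Let $z$ be a relative interior point of $S\cap H'$, and put $u:=z-a$. Then $\nu'^Tu=d'(a)>0$. Applying (3.1) at $z$, we find that the right derivative of $\nu^T\mathrm{Proj}_S(a+tu)$ at $t=1$ is
$$\nu^Tu-\theta\,\nu'^Tu=-d(z)-\theta d'(a).$$
This is nonpositive by Lemma 3.1. By continuity,
$$d(z)\ge-\theta d'(a)\quad\text{for all }z\in S\cap H'.$$
On the other hand, $\pi_{H'}\pi_H$ maps $S\cap H'$ into itself and multiplies $d$ by $\theta^2<1$. Thus the infimum of $d$ on this face is zero, which forces $\theta\ge0$. Consequently $\theta=0$.

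By Step 2, the normals of all tangent half-spaces are, up to sign, members of one orthonormal basis. The intersection of these half-spaces is a box. □

## 4. Stationary Points on General Convex Sets

For any set other than a box, Theorem 3.2 shows that the mixtures must be restricted. We now consider Peng's pairs $(1/b,b)$ with $b>1$. For $b,c>1$, define the cross term
$$X(b,c):=p_{1/b,b}^Tq_{1/c,c}+p_{1/c,c}^Tq_{1/b,b}.$$

The following inequality is the main step. Its proof combines cyclic monotonicity inequalities with a completed square, a technique familiar from performance estimation [1].

**Lemma 4.1** *If $1<b\le c\le2b+1$, then $X(b,c)\ge0$ for every nonempty closed convex set $S$ and every $(x,v)$.*

**Proof.** The case $b=c$ is contained in Lemma 2.1, so let $b<c$. Take
$$(\gamma_0,\gamma_1,\gamma_2,\gamma_3):=(1/c,\,1/b,\,b,\,c),$$
define $p_i,q_i$ as in Lemma 2.1, and set $M_{ij}:=p_i^Tq_j$. Then
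$$X(b,c)=2M_{22}+M_{12}+M_{23}+M_{21}+M_{32}.\tag{4.1}$$

*Step 1. Three identities.* Put
$$\varepsilon:=\frac1b-\frac1c,\qquad\delta:=b-\frac1b,\qquad E:=c-b=bc\,\varepsilon,$$
and define $\xi_i,\eta_i$ by
$$(p_1,p_2,p_3)=(\varepsilon\xi_1,\delta\xi_2,E\xi_3),\qquad(q_1,q_2,q_3)=(E\eta_1,\delta\eta_2,\varepsilon\eta_3).$$
In this notation, (2.2) says that $r_\gamma=\xi_i+\eta_i/\gamma$ for $\gamma\in\{\gamma_{i-1},\gamma_i\}$. Hence
$$\eta_{i+1}-\eta_i=-\gamma_i(\xi_{i+1}-\xi_i),\qquad i=1,2.$$
With $d:=(\xi_2-\xi_1)/\sqrt b$ and $e:=\sqrt b\,(\xi_3-\xi_2)$, we obtain
$$\begin{aligned}
(\xi_2-\xi_1)^T(\eta_2-\eta_1)&=-\|d\|^2,\\
(\xi_3-\xi_2)^T(\eta_3-\eta_2)&=-\|e\|^2,\\
(\xi_3-\xi_2)^T(\eta_2-\eta_1)&=-d^Te/b.
\end{aligned}$$
Let $\tau:=\delta/E$. Expanding the left-hand sides gives
$$M_{12}=\varepsilon\delta\|d\|^2+\tau M_{11}+\frac\varepsilon\delta M_{22}-\frac1{bc}M_{21},\tag{4.2}$$
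$$M_{23}=\varepsilon\delta\|e\|^2+\tau M_{33}+\frac\varepsilon\delta M_{22}-\frac1{bc}M_{32},\tag{4.3}$$
$$M_{31}=\frac{E^2}b\,d^Te+\frac1\tau(M_{21}+M_{32})-\frac1{\tau^2}M_{22}.\tag{4.4}$$

*Step 2. Cyclic monotonicity.* Set
$$L:=M_{21}+M_{32},\qquad G:=M_{11}+2M_{22}+M_{33},\qquad\sigma:=1-\frac1{bc}.$$
Lemma 2.1 for two consecutive parameters gives $M_{ii}\ge0$. Adding its two instances for three consecutive parameters gives
$$L+G\ge0.\tag{4.5}$$
Its instance for all four parameters reads $L+G-M_{22}+M_{31}\ge0$. By (4.4) and $M_{22}\ge0$, this implies
$$L+G+\frac L\tau\ge-\frac{E^2}b\,d^Te.\tag{4.6}$$
Substituting (4.2) and (4.3) into (4.1), and dropping a nonnegative multiple of $M_{22}$, we also have
$$X(b,c)\ge\varepsilon\delta(\|d\|^2+\|e\|^2)+\sigma L+\tau(M_{11}+M_{33})+2M_{22}.\tag{4.7}$$

*Step 3. Combining the inequalities.* If $\tau\ge\sigma$, then (4.7) and (4.5) give $X(b,c)\ge\sigma(L+G)\ge0$.

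Otherwise $0<\tau<\sigma<1$, so $k:=\sigma-\tau\in(0,1)$. The last three terms of (4.7) sum to at least
$$\sigma L+\tau G=\tau(1-k)(L+G)+\tau k\Big(L+G+\frac L\tau\Big).$$
Using (4.5), (4.6) and $\tau E^2/b=c\,\varepsilon\delta$, we conclude that
$$X(b,c)\ge\varepsilon\delta\big(\|d\|^2+\|e\|^2-kc\,d^Te\big).$$
Finally,
$$kc=\frac{c^2-2bc+1}{c-b}=2-\frac{(c-1)(2b+1-c)}{c-b}.$$
Thus $0<kc\le2$, and the last quadratic form is nonnegative. □

In the next theorem, a measure on the pairs $(1/b,b)$ is identified with a measure in the variable $b$.

**Theorem 4.1** *Let $S$ be a nonempty closed convex set. Let $\mu$ be supported on the pairs $(1/b,b)$ with $b_0\le b\le b_1$, where $1<b_0\le b_1\le2b_0+1$. Then $g_\mu$ is reliable on $S$. More precisely, suppose that $z^T\nabla F(x)z\ge m\|z\|^2$ for all $z$, with $m>0$. Then*
$$\kappa\,\|x-\mathrm{Proj}_S(x-F(x))\|\le\Big(1+\frac{1+\|\nabla F(x)\|}m\Big)\|\nabla g_\mu(x)\|,\tag{4.8}$$
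*where $\kappa:=2\int\frac{b-1}{b+1}\,d\mu(b)>0$.*

**Proof.** By Lemma 4.1,
$$p_\mu^Tq_\mu=\frac12\iint X(b,c)\,d\mu(b)\,d\mu(c)\ge0.$$
Multiplying (2.3) by $q_\mu^T$ therefore gives $m\|q_\mu\|\le\|\nabla g_\mu(x)\|$. Using (2.3) once more, we see that $\|p_\mu\|+\|q_\mu\|$ is at most the right-hand side of (4.8).

Lemma 2.1 for the parameters $\gamma$ and $1$ says that $(\gamma r_\gamma-r_1)^T(r_1-r_\gamma)\ge0$. Hence $r_\gamma^Tr_1\ge\|r_1\|^2/(\gamma+1)$. By (2.1),
$$r_1^T(p_{1/b,b}+q_{1/b,b})=(b-1)\,r_1^T\Big(r_b+\frac1br_{1/b}\Big)\ge2\,\frac{b-1}{b+1}\|r_1\|^2.$$
Integration gives $\kappa\|r_1\|\le\|p_\mu+q_\mu\|$, and (4.8) follows. □

If $F$ is strongly monotone and Lipschitz continuous, (4.8) yields the Polyak–Łojasiewicz inequality $g_\mu(x)\le C\|\nabla g_\mu(x)\|^2$ on $\mathbb R^n$, with $C$ independent of $S$ and $n$.

Multiplying $F$ and all parameters by $\rho>0$ multiplies $g_\mu$ by $\rho$ and leaves the solutions unchanged. So the reliability statement also holds for the pairs $(\rho/b,\rho b)$. Every parameter pair belongs to such a family.

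## 5. Sharpness of the Parameter Conditions

The bound in Theorem 4.1 cannot be improved, even for cones in the plane.

**Theorem 5.1** *Let $b>1$ and $c>2b+1$. There is a closed convex cone $S\subseteq\mathbb R^2$ such that $g_{1/b,b}+\lambda g_{1/c,c}$ is not reliable on $S$ for all sufficiently small $\lambda>0$. Consequently, for $1<b_0\le b_1$, the set $\{(1/b,b)\mid b_0\le b\le b_1\}$ is compatible if and only if $b_1\le2b_0+1$.*

**Proof.** For small $s>0$, let
$$S:=\{z\in\mathbb R^2\mid0\le z_2\le sz_1\},\qquad x:=(b,\,1/s),\qquad v:=(1,\,b/s).$$
Then $x-tv=(b-t,(1-bt)/s)$. Put $\delta:=b-1/b$.

For $t=b$ and $t=c$, both components are nonpositive, so $y_{1/b}=y_{1/c}=0$. For $t=1/b$, the point lies in $S$, so $y_b=(\delta,0)$. For $t=1/c$ and small $s$, the point is projected onto the upper edge:
$$y_c=Y\,(1,s),\qquad Y=\frac{(b+1)(c-1)}{c\,(1+s^2)}.$$
By (2.1),
$$p_{1/b,b}=(0,\delta/s),\quad q_{1/b,b}=(\delta,0),\quad p_{1/c,c}=(c-1/c)x-cy_c,\quad q_{1/c,c}=y_c.$$
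Thus $p_{1/b,b}^Tq_{1/b,b}=0$, and
$$X(b,c)=\delta(c-1)\Big(\frac{b(c+1)}c-Y\Big)\longrightarrow\frac{\delta(c-1)}c\,(2b+1-c)<0\qquad(s\downarrow0).$$
Fix $s$ with $X(b,c)<0$. For the sum in question, $p_\mu^Tq_\mu=\lambda X(b,c)+O(\lambda^2)$, so Lemma 2.2 applies when $\lambda$ is small. The last assertion follows by combining this with Theorem 4.1. □

One may ask whether the common value of $\alpha\beta$ in Theorem 4.1 is only a convenience. For families whose intervals $[\alpha,\beta]$ can shrink to a positive point, it is necessary.

**Theorem 5.2** *Let $\mathcal A$ be a set of parameter pairs whose closure contains $(\rho,\rho)$ for some $\rho>0$. Then $\mathcal A$ is compatible if and only if*
$$\alpha\beta=\rho^2\quad\text{and}\quad\beta/\alpha\le9\qquad\text{for all }(\alpha,\beta)\in\mathcal A.$$

**Proof.** By scaling, assume $\rho=1$. The stated conditions say that every member is a pair $(1/b,b)$ with $b\le3$. They are sufficient by Theorem 4.1.

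Conversely, let $\mathcal A$ be compatible, and suppose that some member has $\alpha\beta\ne1$. In $\mathbb R^3$, put
$$x:=(1,1,1),\quad v:=(1,1,0),\quad e:=(\cos\theta,\sin\theta,0),\quad u:=(e^Tv)e.$$
The number
$$\Delta:=\frac{1-u_1}{\alpha\beta}+u_2=\Big(1-\frac1{\alpha\beta}\Big)\theta+O(\theta^2)$$
is negative for a suitable small $\theta$, which we fix. Choose $R>1+1/\alpha$, and let $S$ be the convex hull of the four points $(\pm R,0,-\varepsilon)$ and $\pm\varepsilon e$.

As $\varepsilon\downarrow0$, this set converges to the segment joining $(\pm R,0,0)$. Hence $y_\gamma\to(1-1/\gamma,0,0)$ for $\gamma=\alpha,\beta$, and
$$\frac{p_{\alpha\beta}}{\beta-\alpha}\to(0,1,1),\qquad\frac{q_{\alpha\beta}}{\beta-\alpha}\to\frac1{\alpha\beta}(1,0,0).$$
Since $\Delta<0$, we can fix $\varepsilon>0$ with
$$(x-u)^Tq_{\alpha\beta}+p_{\alpha\beta}^Tu<0.\tag{5.1}$$

For $\gamma$ near $1$, we claim that $y_\gamma$ equals $\hat y:=(1-1/\gamma)u$. This point lies between $\pm\varepsilon e$, and $x-v/\gamma-\hat y$ is orthogonal to $e$. Furthermore,
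$$(x-v/\gamma-\hat y)^T\big((\pm R,0,-\varepsilon)-\hat y\big)\to-\varepsilon\qquad(\gamma\to1).$$
The projection theorem proves the claim.

For $(\alpha',\beta')\in\mathcal A$ near $(1,1)$, we therefore have
$$p_{\alpha'\beta'}=(\beta'-\alpha')(x-u),\qquad q_{\alpha'\beta'}=\frac{\beta'-\alpha'}{\alpha'\beta'}\,u.$$
These vectors are orthogonal, because $e^Tx=e^Tv$. By (5.1), the cross term $p_{\alpha'\beta'}^Tq_{\alpha\beta}+p_{\alpha\beta}^Tq_{\alpha'\beta'}$ is negative once $(\alpha',\beta')$ is close enough to $(1,1)$. By Lemma 2.2, $g_{\alpha'\beta'}+\lambda g_{\alpha\beta}$ is then unreliable for small $\lambda>0$, a contradiction.

So all members of $\mathcal A$ have the form $(1/b,b)$, and the infimum of these values of $b$ is $1$. Theorem 5.1 now excludes any value greater than $3$. □

The counterexamples above use suitably chosen weights. If the two parameter intervals are separated, every choice of weights fails.

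**Proposition 5.1** *Let $0<\alpha<\beta<\alpha'<\beta'$. There is a closed convex cone in $\mathbb R^2$ on which $g_{\alpha\beta}+\lambda g_{\alpha'\beta'}$ is unreliable for every $\lambda>0$.*

**Proof.** Choose $0<t_0<1/\beta'$ and $1/\alpha'<t_1<1/\beta$. Let
$$S:=\{z\mid z_2\le-s|z_1|\},\qquad x:=-(t_1,t_0),\qquad v:=-(1,1).$$
For small $s>0$, the points $y_\alpha,y_\beta$ are orthogonal projections onto the line spanned by $(1,-s)$. Likewise, $y_{\alpha'},y_{\beta'}$ are orthogonal projections onto the line spanned by $(1,s)$. If $D$ is the projector onto the first line, then
$$p_{\alpha\beta}=(\beta-\alpha)(I-D)x,\qquad q_{\alpha\beta}=\frac{\beta-\alpha}{\alpha\beta}Dv,$$
and similarly for the second pair. Thus $p_{\alpha\beta}^Tq_{\alpha\beta}=p_{\alpha'\beta'}^Tq_{\alpha'\beta'}=0$, while
$$p_{\alpha\beta}^Tq_{\alpha'\beta'}+p_{\alpha'\beta'}^Tq_{\alpha\beta}=2st_0(\beta-\alpha)(\beta'-\alpha')\Big(\frac1{\alpha'\beta'}-\frac1{\alpha\beta}\Big)+O(s^2).$$
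This is negative for small $s$, and Lemma 2.2 applies for every $\lambda>0$. □

## 6. Hessians of Averages

Theorem 4.1 leaves a whole interval of parameters over which to average. In this section we take
$$g_\mu:=\int_{b_0}^{b_1}g_{1/b,b}\,db,\qquad1<b_0<b_1\le2b_0+1.\tag{6.1}$$
This function is reliable on every closed convex set. By Section 2, it has bounded level sets and provides error bounds whenever a D-gap function does.

Part (b) below is an instance of the half-derivative gain known from velocity averaging [6]. We write $H^s$ for the $L^2$-based Sobolev spaces.

**Theorem 6.1** *Let $\mu$ be given by (6.1).*

*(a) Suppose that $\mathrm{Proj}_S$ is continuously differentiable outside the zero set of a nonzero polynomial $\psi$. Then $\varphi_\mu$ is twice continuously differentiable outside the algebraic set*
$$\mathcal E:=\{(x,v)\mid\psi(x-tv)=0\text{ for all }t\in\mathbb R\},$$
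*whose dimension is at most $2n-2$. Such a polynomial exists whenever $S$ is semialgebraic.*

*(b) For every nonempty closed convex set $S$, the second derivatives of $\varphi_\mu$ belong to $H^{1/2}_{\mathrm{loc}}(\mathbb R^{2n})$.*

**Proof.** By (2.1), each component of $\nabla\varphi_\mu$ is a linear function plus an expression
$$U(x,v)=\int\omega(t)f(x-tv)\,dt.$$
Here $f$ is a component of $\mathrm{Proj}_S$, and $\omega$ is bounded with compact support.

(a) If $(x,v)\notin\mathcal E$, then $f$ is continuously differentiable near $x-tv$ for all but finitely many $t$. Since $f$ is Lipschitz continuous, dominated convergence gives
$$\nabla_xU=\int\omega(t)\nabla f(x-tv)\,dt,\qquad\nabla_vU=-\int t\,\omega(t)\nabla f(x-tv)\,dt.$$
A second application shows that these derivatives are continuous outside $\mathcal E$. The linear isomorphism $(x,v)\mapsto(x,x-v)$ maps $\mathcal E$ into $\{\psi=0\}\times\{\psi=0\}$, which proves the dimension bound.

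If $S$ is semialgebraic, then so is $\mathrm{Proj}_S$. A semialgebraic map is continuously differentiable outside a semialgebraic set of lower dimension, and such a set lies in the zero set of a nonzero polynomial.

(b) The assertion is local, so we may multiply $f$ by a cutoff function and assume $f\in H^1(\mathbb R^n)$. The Fourier transform of $U$ in $x$ is $\hat f(\zeta)\,\hat\omega(\zeta^Tv)$. Every derivative of $\hat\omega$ is bounded and square integrable. For a ball $V$, integrating first in the direction of $\zeta$ gives
$$\int_V|\hat\omega^{(l)}(\zeta^Tv)|^2\,dv\le\frac{C}{1+\|\zeta\|},\qquad l=0,1,2.$$
By Plancherel's theorem, $f\mapsto U$ is bounded from $H^{j-1/2}(\mathbb R^n)$ to $H^j(\mathbb R^n\times V)$ for $j=1,2$. By interpolation, it maps $H^1$ to $H^{3/2}$. □

Both conclusions fail for a single D-gap function when $S$ is a half-line, since its Hessian jumps across lines in the $(x,v)$-plane.

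If $F$ is twice continuously differentiable, part (a) shows that the same is true of $g_\mu$ near every $x$ with $(x,F(x))\notin\mathcal E$. Three cases illustrate this.

- For a box, the only possible exceptions have $x_i\in\{l_i,u_i\}$ and $F_i(x)=0$ for some $i$. On the orthant, this is also the exceptional set of the squared Fischer function [3].
- For a solid ellipsoid, an exception requires $x\in\partial S$ and $F(x)=0$. So $g_\mu$ is twice continuously differentiable at every point that is not a solution.
- For the positive semidefinite cone, one can take $\psi=\det$. An exception requires the matrix $x-tF(x)$ to be singular for every $t$.

## 7. Final Remarks

Boxes are the only closed convex sets on which D-gap functions can be combined freely without losing the stationary point theorem. For arbitrary closed convex sets, Peng's functions can be combined freely exactly within the range $b_1\le2b_0+1$. That range is wide enough to average out the jumps of the Hessian.

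We have not classified all compatible sets of parameter pairs. Theorems 5.1 and 5.2 and Proposition 5.1 leave open two overlapping or adjacent intervals with different products $\alpha\beta$. We have also not determined the best threshold for a particular set, such as the second-order cone, or for a particular measure, such as the uniform one. Finally, evaluating (6.1) requires integration along a projection arc. This can be done in closed form for boxes, but we have not tested whether the additional smoothness repays its cost in a Newton-type method.

## References

[1] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," *Mathematical Programming* 145 (2014) 451–482.

[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).

[3] A. Fischer, "A special Newton-type optimization method," *Optimization* 24 (1992) 269–284.

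[4] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming* 53 (1992) 99–110.

[5] E.M. Gafni and D.P. Bertsekas, "Two-metric projection methods for constrained optimization," *SIAM Journal on Control and Optimization* 22 (1984) 936–964.

[6] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, "Regularity of the moments of the solution of a transport equation," *Journal of Functional Analysis* 76 (1988) 110–125.

[7] C. Kanzow and M. Fukushima, "Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities," *Mathematical Programming* 83 (1998) 55–87. Numbering refers to the preprint of March 1996.

[8] G. Li and K.F. Ng, "Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems," *SIAM Journal on Optimization* 20 (2009) 667–690.

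[9] M.H. Li, K.W. Meng and X.Q. Yang, "Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems," *Journal of Global Optimization* (2025), doi:10.1007/s10898-025-01558-6.

[10] O.L. Mangasarian and M.V. Solodov, "Nonlinear complementarity as unconstrained and constrained minimization," *Mathematical Programming* 62 (1993) 277–297.

[11] J.-M. Peng, "Equivalence of variational inequality problems to unconstrained minimization," *Mathematical Programming* 78 (1997) 347–355.

[12] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[13] M.V. Solodov and P. Tseng, "Some methods based on the D-gap function for solving monotone variational inequalities," *Computational Optimization and Applications* 17 (2000) 255–277.

[14] N. Yamashita, K. Taji and M. Fukushima, "Unconstrained optimization reformulations of variational inequality problems," *Journal of Optimization Theory and Applications* 92 (1997) 439–456.

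[15] E.H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory," in: *Contributions to Nonlinear Functional Analysis* (Academic Press, New York, 1971) 237–424.
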